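\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title[Shape of the Busy Period]{On the Shape of the Busy Period of the Mixed Time-Changed Erlang Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the shape of the busy period density $f$ of the Erlang queue with $k$ phases, time-changed by an inverse mixed stable subordinator with leading index $\alpha_1$. Exactly one of two cases occurs, and an explicit criterion decides which. In the first, the busy period conditioned to be finite is a generalized gamma convolution, hence unimodal, and $f^{(n)}$ changes sign exactly $\min\{n,\lceil k\alpha_1\rceil-1\}$ times for every $n$. In the second, the number of sign changes is asymptotic to $\kappa n$ with an explicit $\kappa>0$. The first case holds for all arrival and service rates if and only if $\alpha_1\le\frac12+\frac1{k+1}$. For traffic intensity at least one, the same criterion decides whether the mean queue length, started from an empty system, has a completely monotone derivative. For traffic intensity below one, the shape in the first case is shared by the limiting first-come-first-served response time.
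\end{abstract}
\maketitle

\section{Introduction}
In the Erlang queue $\{\mathcal Q(t)\}_{t\ge0}$, customers arrive at the epochs of a Poisson process of rate $\lambda$, and one server takes each of them through $k$ exponential phases of rate $k\mu$. The traffic intensity is $\rho=\lambda/\mu$. The busy period distribution of this queue is given in Luchak (1958). Cahoy {\it et al.} (2015) ran the $M/M/1$ queue on an inverse stable clock, and Ascione {\it et al.} (2020) did so for general $k$. Scaling limits of related queues are studied in Ascione and Caputo (2026).

Pote and Kataria (2025) introduced the mixed time-changed Erlang queue $\{\mathcal Q(Y(t))\}_{t\ge0}$. Here, $Y(t)=\inf\{u\ge0:D(u)>t\}$, and $D$ is a subordinator, independent of $\mathcal Q$, with
\begin{equation*}
\mathbb E(e^{-zD(u)})=e^{-u\phi(z)},\qquad \phi(z)=c_1z^{\alpha_1}+c_2z^{\alpha_2}.
\end{equation*}
Throughout, $0<\alpha_2<\alpha_1<1$, $c_1>0$, $c_2\ge0$ and $c_1+c_2=1$. The choice $c_2=0$ gives the fractional Erlang queue of Ascione {\it et al.} (2020).

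Pote and Kataria (2025) expressed the distribution of the busy period $\mathcal B$ through convolution powers of series of Mittag-Leffler functions. That expression does not show whether the density $f$ of $\mathcal B$ has one hump or many. We ask what $f$ looks like, and how many of the $k$ phases can still be seen in it. Let $N_n$ be the number of sign changes of $f^{(n)}$ on $(0,\infty)$. These numbers count phases, since for an Erlang density with $k$ phases they equal $\min\{n,k-1\}$.

Results of this kind are known when the underlying spectrum is real. Keilson (1978) proved that the busy period density is completely monotone if arrivals are Poisson and the service time is a mixture of exponentials. Passage times of birth-death processes and diffusions are unimodal (see R\"osler (1980)), and the sign changes of their derivatives are studied in Jedidi and Simon (2015). For the related theory of bell-shaped and whale-shaped functions, see Simon (2015) and Kwa\'snicki and Simon (2022). For chains that are skip-free in one direction only, complex eigenvalues enter (see Brown and Shao (1987)). Indeed, for $k\ge2$ the busy period transform of $\mathcal Q$ has non-real branch points. So, the busy period of $\mathcal Q$ is not a generalized gamma convolution (GGC), and the closure theorem for GGCs under subordination (see Schilling {\it et al.} (2012), Theorem 8.4) does not apply. The closest earlier result is due to Bosch (2015), who treated one conjugate pair of poles composed with a single power $z^\alpha$.

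In this paper, we show that the time change creates the GGC property exactly when an explicit condition (C) holds. Under (C), the law of $\mathcal B$ given $\mathcal B<\infty$ is a GGC, hence unimodal, and
\begin{equation*}
N_n=\min\{n,\lceil k\alpha_1\rceil-1\},\quad n\ge0.
\end{equation*}
Thus, $\lceil k\alpha_1\rceil$ phases remain visible. If (C) fails, then $N_n/n$ converges to a positive constant, which we compute. Condition (C) holds for all $\lambda$ and $\mu$ if and only if
\begin{equation*}
\alpha_1\le\frac12+\frac1{k+1}.
\end{equation*}
Above this value it depends on $\rho$. For $c_2>0$ it can also depend on $\mu$ at fixed $\rho$, which never happens for the stable clock. To our knowledge, these results are new for $k\ge2$ even when $c_2=0$.

Section \ref{sec2} collects the known results that we need. In Section \ref{sec3}, we prove the two halves of the dichotomy and make (C) explicit. We then show that, for $\rho\ge1$, (C) is equivalent to complete monotonicity of the derivative of the mean queue length. Finally, for $\rho<1$, we show that under (C) the limiting response time has the same shape as the busy period.

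\section{Preliminaries}\label{sec2}
We write $\mathbb S=\mathbb C\setminus(-\infty,0]$ and $\mathbb C_+=\{z:\im z>0\}$. Powers take their principal values, and $\phi(re^{i\pi})$ is the boundary value from $\mathbb C_+$.

\subsection{Stieltjes functions and generalized gamma convolutions}
A Stieltjes function has the form $g(z)=b+\int_{[0,\infty)}(z+x)^{-1}U(\dd x)$, where $b\ge0$ and $U$ is a positive measure. Those with $b=0$ are the Laplace transforms of locally integrable completely monotone functions. A probability law is a GGC with Thorin measure $U$ if its Laplace transform is $\exp(-bz-\int_{(0,\infty)}\log(1+z/x)U(\dd x))$. Every GGC is self-decomposable (see Bondesson (1992)), and hence unimodal (see Yamazato (1978)). We use the following three facts.

\smallskip
(F1) A function $g:(0,\infty)\to[0,\infty)$ that extends analytically to $\mathbb S$ is Stieltjes if $\im g\le0$ on $\mathbb C_+$, and also if $\im(zg(z))\ge0$ on $\mathbb C_+$ (see Schilling {\it et al.} (2012), Theorem 6.2 and Corollary 7.4).

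\smallskip
(F2) If $0\le u\le1$ and $\int_0^1u(x)x^{-1}\dd x<\infty$, then $\exp\big(-\int_0^\infty(\frac1x-\frac1{x+z})u(x)\dd x\big)$ is the Laplace transform of a probability law made of a completely monotone density and a possible atom at $0$. This is Steutel's theorem (see Schilling {\it et al.} (2012), Theorem 9.5).

\smallskip
(F3) For the convolution of $d\ge0$ exponential densities with a completely monotone density, the $n$th derivative changes sign exactly $\min\{n,d\}$ times on $(0,\infty)$ (see Simon (2015), and Kwa\'snicki and Simon (2022), Theorem 1.13).

\subsection{Generalized binomial series}
Let $S(x)$ be the power series that solves $S=1+xS^{k+1}$, and let $x_k=k^k/(k+1)^{k+1}$. Lagrange inversion gives, for $p>0$,
\begin{equation}\label{lagrange}
\begin{aligned}
S(x)^p&=\sum_{m=0}^\infty\frac{p}{(k+1)m+p}\binom{(k+1)m+p}{m}x^m,\\
\log S(x)&=\sum_{m=1}^\infty\frac1{(k+1)m}\binom{(k+1)m}{m}x^m.
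\end{aligned}
\end{equation}
These series converge absolutely for $|x|\le x_k$, and $S(x_k)=(k+1)/k$. By Theorem 3.3 of M\l otkowski and Penson (2014), there is a random variable $V$ with values in $[0,1]$ such that
\begin{equation}\label{moments}
\mathbb E\big(V^{(k+1)m}\big)=\binom{(k+1)m}{m}x_k^m,\quad m\ge0.
\end{equation}

\subsection{Laplace transforms for the queue}
Let
\begin{equation*}
a=\lambda+k\mu,\quad R=(k+1)\mu\rho^{1/(k+1)},\quad \omega=e^{2\pi i/(k+1)},\quad \zeta_j=-a+R\omega^j,\ \ 0\le j\le k.
\end{equation*}
By the inequality of arithmetic and geometric means, $R\le a$, with equality only for $\rho=1$. So, $\re\zeta_j\le0$. Also, $\zeta_j\in\mathbb C_+$ exactly when $1\le j\le k/2$. Note that $\lambda(k\mu)^k=x_kR^{k+1}$, and define
\begin{equation}\label{eta}
\eta(s)=\frac{k\mu}{a+s}\,S\Big(\frac{x_kR^{k+1}}{(a+s)^{k+1}}\Big),\quad |a+s|\ge R.
\end{equation}
The equation for $S$ becomes
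\begin{equation}\label{alg}
a+s=\frac{k\mu}{\eta}+\lambda\eta^k.
\end{equation}
The busy period of $\mathcal Q$ has Laplace transform $\eta(s)^k$ (see Luchak (1958)). In particular, $0<\eta(s)<1$ for $s>0$.

Let $H(z)=\eta(\phi(z))$ for $\re z>0$, and let $F(z)=\mathbb E(e^{-z\mathcal B};\mathcal B<\infty)$. For the time-changed queue started empty, let $p_0(t)$ be the zero state probability and $\mathcal M(t)$ the mean queue length, counted in phases. Both are continuous. By \eqref{lagrange}, the series in Proposition 3.1 and in the proofs of Theorems 3.5 and 3.9 of Pote and Kataria (2025) sum to
\begin{equation}\label{transforms}
F=H^k,\qquad z\tilde{\mathcal M}(z)=\frac{k(\lambda-\mu)}{\phi}+\frac{H}{1-H},\qquad z\tilde p_0(z)=\frac{\phi H}{k\mu(1-H)},
\end{equation}
where a tilde denotes the Laplace transform. The density $f$ is defective when $\rho>1$, which does not affect $N_n$.

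\section{Shape of the Busy Period}\label{sec3}
We begin with the range of $\phi$. For $0<\theta\le\pi$, the map $r\mapsto\im\phi(re^{i\theta})$ is an increasing bijection of $[0,\infty)$. So, $\phi$ maps the ray of argument $\theta$ onto a graph $\{\xi_\theta(y)+iy:y\ge0\}$ with $\xi_\theta(0)=0$. Let
\begin{equation*}
K=\{x+iy:\ y\ge0,\ x\le\xi_\pi(y)\},
\end{equation*}
and let $K^*$ be its reflection in the real axis. Note that $K\cap\mathbb R=(-\infty,0]$.

\begin{lemma}\label{geometry}
(i) Each $\xi_\theta$ is concave. In particular, $K$ is convex.

(ii) For $y>0$, $\xi_\theta(y)$ is strictly decreasing in $\theta$. Moreover, $\phi$ maps $\mathbb C_+$ bijectively onto $\mathbb C_+\setminus K$.

(iii) For $r>0$, $|a+\phi(re^{i\theta})|$ is strictly decreasing in $\theta\in[0,\pi]$.
\end{lemma}
\begin{proof}
Let $z=re^{i\theta}$, $y=\im\phi(z)$ and $v=z\phi'(z)=c_1\alpha_1z^{\alpha_1}+c_2\alpha_2z^{\alpha_2}$. Then, $\im v>0$ and $\dd\phi=v(\dd r/r+i\,\dd\theta)$.

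The slope $\xi_\theta'(y)=\re v/\im v$ is the mean of $\cot\alpha_1\theta<\cot\alpha_2\theta$ with weights proportional to $c_l\alpha_lr^{\alpha_l}\sin\alpha_l\theta$, $l=1,2$. The relative weight of the smaller value is non-decreasing in $r$. This gives (i).

At fixed $y$, we get $\partial_\theta\xi_\theta(y)=-|v|^2/\im v<0$. Also, $\xi_\theta(y)\ge y\cot\alpha_1\theta\to\infty$ as $\theta\to0$. This gives (ii).

Finally, $|a+\phi(re^{i\theta})|^2$ is a constant plus a non-negative combination of $\cos\alpha_1\theta$, $\cos\alpha_2\theta$ and $\cos(\alpha_1-\alpha_2)\theta$, in which the first coefficient is positive. This gives (iii).
\end{proof}

The condition that governs all our results is
\begin{equation}
\zeta_j\in K\quad\text{for all } 1\le j\le k/2. \tag{C}
\end{equation}
It is vacuous for $k=1$. Theorem \ref{threshold} restates it in terms of the parameters.

\subsection{The regular case}
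The following lemma handles one conjugate pair of singularities.

\begin{lemma}\label{pair}
Let $\zeta\in K$ and $\re\zeta\le0$. Then,
\begin{equation*}
g_\zeta(z)=\frac{\phi'(z)}2\Big(\frac1{\phi(z)-\zeta}+\frac1{\phi(z)-\bar\zeta}\Big)
\end{equation*}
is analytic on $\mathbb S$ and positive on $(0,\infty)$, and $\im(zg_\zeta(z))\ge0$ on $\mathbb C_+$.
\end{lemma}
\begin{proof}
By Lemma \ref{geometry}, $\phi(\mathbb S)$ does not meet $K\cup K^*$, so $g_\zeta$ is analytic. Positivity follows from $\re\zeta\le0$.

Let $z\in\mathbb C_+$ have argument $\theta$. Write
\begin{equation*}
\phi(z)=x+iy,\quad z\phi'(z)=q(p+i),\quad \zeta=-c+ib,\quad u=x+c,
\end{equation*}
where $q,y>0$, $b,c\ge0$ and $p=\xi_\theta'(y)$. By concavity, $\xi_\theta(y')\le x+p(y'-y)$ for all $y'\ge0$. Take $y'=0$ and $y'=b$, and use $-c\le\xi_\pi(b)\le\xi_\theta(b)$. We get
\begin{equation*}
u-py\ge0\quad\text{and}\quad u-py+pb\ge0.
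\end{equation*}
Hence,
\begin{equation*}
\frac2q\im(zg_\zeta(z))=\frac{u-py+pb}{u^2+(y-b)^2}+\frac{u-py-pb}{u^2+(y+b)^2}\ge\frac{2(u-py)}{u^2+(y+b)^2}\ge0,
\end{equation*}
because the first fraction has a non-negative numerator and the smaller denominator.
\end{proof}

\begin{remark}
For $c_2=0$, Lemma \ref{pair} is equivalent to the sufficiency part of the main theorem of Bosch (2015), proved there by computing boundary values on the negative axis.
\end{remark}

\begin{proposition}\label{general}
Let $T$ be a positive random variable, independent of $D$, whose Laplace transform $\psi$ satisfies
\begin{equation*}
-\frac{\psi'(s)}{\psi(s)}=\int\frac{\sigma(\dd\zeta)}{s-\zeta},\quad s>0.
\end{equation*}
Suppose that $\sigma$ is a positive measure of mass $k$, invariant under conjugation, with compact support in $(K\cup K^*)\cap\{\re\zeta\le0\}$. Let $d=\lceil k\alpha_1\rceil-1$. Then,

(i) $D(T)$ is a GGC whose Thorin measure has mass $k\alpha_1$;

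(ii) $D(T)$ is distributed as a sum of $d+1$ independent random variables, of which $d$ are exponential and one has a completely monotone density;

(iii) the $n$th derivative of its density changes sign exactly $\min\{n,d\}$ times.
\end{proposition}
\begin{proof}
The Laplace transform of $D(T)$ is $\Psi=\psi\circ\phi$. By the symmetry of $\sigma$,
\begin{equation*}
g(z):=-\frac{\Psi'(z)}{\Psi(z)}=\int g_\zeta(z)\,\sigma(\dd\zeta),
\end{equation*}
where $g_{\bar\zeta}=g_\zeta$. The integral is analytic on $\mathbb S$, since $\phi(\mathbb S)$ misses the support of $\sigma$. By Lemma \ref{pair} and (F1), $g$ is Stieltjes. As $z\to\infty$, $zg(z)\to k\alpha_1$. So, $g(z)=\int(z+x)^{-1}U(\dd x)$, where $U$ has mass $k\alpha_1$. Since $\Psi(0+)=1$, $g$ is integrable at $0$, and so $U(\{0\})=0$. Integration gives
\begin{equation*}
-\log\Psi(z)=\int\log\Big(1+\frac zx\Big)U(\dd x)=\int_0^\infty\Big(\frac1x-\frac1{x+z}\Big)U((0,x])\,\dd x,
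\end{equation*}
which proves (i).

Next, we split off an integer-valued part of $U((0,x])$, as in Kwa\'snicki and Simon (2022), Section 1.2. For $1\le l\le d$, let $b_l=\inf\{x:U((0,x])\ge l\}$. It lies in $(0,\infty)$ because $l<k\alpha_1$. The function
\begin{equation*}
u(x)=U((0,x])-\sum_{l=1}^d\mathbf 1_{[b_l,\infty)}(x)
\end{equation*}
takes values in $[0,1]$. By (F2),
\begin{equation}\label{factor}
\Psi(z)=\Psi_0(z)\prod_{l=1}^d\frac{b_l}{b_l+z},
\end{equation}
where $\Psi_0$ is the transform of a completely monotone density plus a possible atom at $0$. Since $u(\infty)=k\alpha_1-d>0$, we have $\Psi_0(\infty)=0$, and there is no atom. This proves (ii), and (iii) follows from (F3).
\end{proof}

\begin{theorem}\label{regular}
Suppose that (C) holds. Then, the law of $\mathcal B$ given $\mathcal B<\infty$ has properties (i)--(iii) of Proposition \ref{general}. In particular, it is self-decomposable and unimodal, and
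\begin{equation*}
N_n=\min\{n,\lceil k\alpha_1\rceil-1\},\quad n\ge0.
\end{equation*}
\end{theorem}
\begin{proof}
Let $J$ be uniform on $\{0,\dots,k\}$ and independent of $V$, and let $Z=-a+RV\omega^J$. Note that $\mathbb E(\omega^{mJ})$ is $1$ if $k+1$ divides $m$, and $0$ otherwise. So, by \eqref{lagrange}, \eqref{moments} and \eqref{eta}, for $s>0$,
\begin{equation*}
-\frac{\eta'(s)}{\eta(s)}=\sum_{m=0}^\infty\binom{(k+1)m}{m}\frac{x_k^mR^{(k+1)m}}{(a+s)^{(k+1)m+1}}=\sum_{m=0}^\infty\frac{\mathbb E\big((RV\omega^J)^m\big)}{(a+s)^{m+1}}=\mathbb E\Big(\frac1{s-Z}\Big).
\end{equation*}
The law of $Z$ is invariant under conjugation and is carried by the segments $[-a,\zeta_j]$, $0\le j\le k$. These lie in $\{\re\zeta\le0\}$. By (C) and the convexity of $K$, they also lie in $K\cup K^*$. Now apply Proposition \ref{general} with $\psi=(\eta/\eta(0))^k$ and with $\sigma$ equal to $k$ times the law of $Z$.
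\end{proof}

\begin{remark}
The service time of the time-changed queue has transform $(k\mu/(k\mu+\phi))^k$. It is covered by Proposition \ref{general} with $\sigma=k\delta_{-k\mu}$, for all parameter values. So, under (C), the busy period has the same pattern of sign changes as a single service time.
\end{remark}

\subsection{The oscillatory case}
Suppose now that $\mathcal J=\{1\le j\le k/2:\zeta_j\notin K\}$ is not empty. For $j\in\mathcal J$, let $z_j$ be the unique point of $\mathbb C_+$ with $\phi(z_j)=\zeta_j$. We have $\re z_j<0$, because $\re\phi(z)>0$ whenever $\re z\ge0$ and $z\ne0$. For $\tau>0$, let
\begin{equation*}
h_0(\tau)=\max_{x>0}(\log x-\tau x)=-1-\log\tau,\qquad h_j(\tau)=\log|z_j|+\tau\re z_j,\ \ j\in\mathcal J,
\end{equation*}
and
\begin{equation*}
I_j=\{\tau>0:\ h_j(\tau)>h_l(\tau)\text{ for all } l\in\mathcal J\cup\{0\},\ l\ne j\},\quad j\in\mathcal J.
\end{equation*}
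The function $h_j-h_0$ is strictly concave and tends to $-\infty$ at $0$ and at $\infty$. So, $I_j$ is a bounded open interval, possibly empty. We denote its length by $|I_j|$.

The next proof follows the classical idea that the zeros of high derivatives are governed by competing singularities (see P\'olya (1943)).

\begin{theorem}\label{oscillatory}
Suppose that (C) fails. Then, $F$ has no analytic extension to $\mathbb S$. So, the law of $\mathcal B$ given $\mathcal B<\infty$ is neither a GGC nor a finite convolution of completely monotone densities. Moreover,
\begin{equation*}
\lim_{n\to\infty}\frac{N_n}{n}=\kappa:=\frac1\pi\sum_{j\in\mathcal J}|I_j|\im z_j,\qquad 0<\kappa<\infty.
\end{equation*}
\end{theorem}
\begin{proof}
{\it Step 1: analytic continuation.} As a polynomial equation in $\eta$, \eqref{alg} has constant leading coefficient. A multiple root satisfies $\eta^{k+1}=1/\rho$, and occurs only for $s\in\{\zeta_0,\dots,\zeta_k\}$. So, $H$ continues along every path in $\mathbb S$ that avoids the points $z_j$ and $\bar z_j$. Let
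\begin{equation*}
\Gamma_j=\{z_je^{i\vartheta}:0\le\vartheta<\pi-\arg z_j\},\quad j\in\mathcal J,
\end{equation*}
and let $G$ be $\mathbb S$ with these circular arcs and their reflections removed. The domain $G$ is simply connected, so $H$ and $F=H^k$ extend analytically to it.

We have $|a+\phi(z_j)|=R$ for every $j\in\mathcal J$. So, by Lemma \ref{geometry}(iii), the radii $|z_j|$ are distinct, and the set $\{z\in\mathbb S:|a+\phi(z)|>R\}$ is contained in $G$. Each point of this set is joined to the positive axis by a circular arc within the set. Hence, $H$ is given there by \eqref{eta}. The set contains all $z\in\mathbb S$ of large modulus, and the roots of \eqref{alg} are locally bounded in $s$. Thus, $F$ is bounded on $G$.

The same set contains the arc from $|z_j|$ to $z_j$, apart from its endpoint. Along this arc, $H\to\eta(\zeta_j)=\rho^{-1/(k+1)}\omega^{-j}$. At this value of $\eta$, the right side of \eqref{alg} has derivative $0$ and second derivative $k(k+1)\mu\eta^{-3}\ne0$. Also, $\phi'(z_j)\ne0$. Therefore,
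\begin{equation}\label{sqrt}
F(z)=\eta(\zeta_j)^k+e_j(z-z_j)^{1/2}+O(|z-z_j|),\quad e_j\ne0,
\end{equation}
as $z\to z_j$ in $G$. This proves the first assertion. The second follows, because the transforms of the laws named there are analytic on $\mathbb S$.

{\it Step 2: inversion.} The function $F$ is bounded and analytic on a sector $|\arg z|<\pi/2+\varepsilon$. So, $\mathrm{Pr}(\mathcal B\le t)$ is the integral of $e^{zt}F(z)/(2\pi iz)$ over a Hankel contour in that sector (see Arendt {\it et al.} (2011), Theorem 2.6.1). We differentiate in $t$ and collapse the contour onto the cuts. For a real polynomial $P$, the function $f_n^P=P(\dd/\dd t)f^{(n)}$ is then
\begin{equation}\label{inversion}
f_n^P(t)=(-1)^nA_{0,n}(t)+\sum_{j\in\mathcal J}\re A_{j,n}(t),
\end{equation}
where
\begin{align*}
A_{0,n}(t)&=\int_0^\infty x^ne^{-xt}P(-x)w_0(x)\,\dd x,\\
A_{j,n}(t)&=\int_0^{\pi-\arg z_j}z^ne^{zt}P(z)w_j(\vartheta)\,\dd\vartheta,\quad z=z_je^{i\vartheta}.
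\end{align*}
Here, $w_0(x)=-\pi^{-1}\im F(-x+i0)$, and $w_j$ is $z/\pi$ times the jump of $F$ across $\Gamma_j$, suitably oriented. All these functions are bounded, and $w_0$ is continuous except possibly at the points $|z_j|$. By \eqref{sqrt}, $w_j(\vartheta)\sim\gamma_j\vartheta^{1/2}$ as $\vartheta\to0$, with $\gamma_j\ne0$.

We claim that $w_0$ has finitely many zeros. Let $w_0(x)=0$, $\eta=H(-x+i0)$ and $\phi(xe^{i\pi})=X_1+iX_2$. Then, $\eta^k$ is real and $X_2>0$. By \eqref{alg}, $\arg(1/\eta)=\pi l/k$ for some $1\le l\le k-1$. Eliminating $|\eta|$ between the real and imaginary parts of \eqref{alg} gives
\begin{equation*}
X_2^k\big(a+X_1-X_2\cot(\pi l/k)\big)=(-1)^l\lambda\big(k\mu\sin(\pi l/k)\big)^k.
\end{equation*}
The left side is a finite linear combination of positive real powers of $x$, and the right side is a non-zero constant. By Descartes' rule, there are finitely many solutions, as claimed. So, there is a real polynomial $P_0$, with only real zeros, such that $P_0(-x)w_0(x)>0$ for all but finitely many $x>0$.

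{\it Step 3: zeros in $nI_j$.} Let $P\ne0$ have only real zeros, and put $t=n\tau$. Then,
\begin{equation}\label{bounds}
|A_{0,n}(n\tau)|\le Ce^{nh_0(\tau)},\qquad |A_{j,n}(n\tau)|\le Ce^{nh_j(\tau)}.
\end{equation}
The first bound is locally uniform in $\tau>0$, and the second is uniform. On $\Gamma_j$, we have $\re(z-z_j)\le-c\vartheta$ for some $c>0$, and $|w_j(\vartheta)|\le C\vartheta^{1/2}$. The substitution $\vartheta=u/n$ and dominated convergence give, locally uniformly in $\tau>0$,
\begin{equation*}
A_{j,n}(n\tau)=n^{-3/2}z_j^ne^{n\tau z_j}\big(B_j(\tau)+o(1)\big),
\end{equation*}
where
\begin{equation*}
B_j(\tau)=\gamma_jP(z_j)\int_0^\infty u^{1/2}e^{iu(1+\tau z_j)}\dd u=\frac{\sqrt\pi\,\gamma_jP(z_j)}{2(-i(1+\tau z_j))^{3/2}}\ne0.
\end{equation*}
Let $I$ be a compact subinterval of $I_j$. On $I$, the other terms of \eqref{inversion} are exponentially smaller. Hence, uniformly on $I$,
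\begin{equation}\label{cosine}
f_n^P(n\tau)=n^{-3/2}e^{nh_j(\tau)}|B_j(\tau)|\big(\cos\Theta_n(\tau)+o(1)\big),
\end{equation}
where $\Theta_n(\tau)=n\arg z_j+n\tau\im z_j+\arg B_j(\tau)$ is increasing for large $n$.

Replacing $P(z)$ by $zP(z)$ gives the same formula for $(f_n^P)'(n\tau)$, with $\cos\Theta_n$ replaced by $\re z_j\cos\Theta_n-\im z_j\sin\Theta_n$. Fix a small $\varepsilon>0$, and let $n$ be large. All zeros of \eqref{cosine} lie in the intervals where $|\cos\Theta_n|<\varepsilon$. On each such interval the derivative does not vanish, and the function has opposite signs at the two ends, unless the interval is cut off by an end of $I$. So, $f_n^P$ has $n|I|\im z_j/\pi+O(1)$ zeros in $nI$, all simple. Taking $P=1$, we get $\liminf N_n/n\ge\kappa$.

Let $E=\{\tau>0:\max_{j\in\mathcal J}h_j(\tau)\ge h_0(\tau)\}$. At $\tau=1/|z_j|$, we have $h_j-h_0=1+\cos\arg z_j>0$. So, $E$ is a non-empty finite union of non-degenerate compact intervals. The affine functions $h_j$ are distinct, since the $|z_j|$ are. Thus, all but finitely many points of $E$ lie in some $I_j$, and $E$ is the union of the closures of the $I_j$. In particular, $\kappa>0$.

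{\it Step 4: the remaining zeros.} Take $P=P_0$ and fix a small $\delta>0$.

First, consider those $\tau$ at distance at least $\delta$ from $E$. For each non-degenerate compact interval $\Delta\subset(0,\infty)$, the choice of $P_0$ gives $c_\Delta>0$ such that
\begin{equation*}
A_{0,n}(n\tau)\ge c_\Delta\exp\Big(n\min_{x\in\Delta}(\log x-\tau x)\Big),\quad\tau>0.
\end{equation*}
We want this minimum to exceed $\max_{j\in\mathcal J}h_j(\tau)$ by a fixed amount. One interval to the right of $\max|z_j|$ does this for all small $\tau$. One interval to the left of $\min|\re z_j|$ does it for all large $\tau$. The remaining $\tau$ form a compact set disjoint from $E$, and a short interval around $1/\tau$ works near each of them. So, finitely many intervals suffice. By \eqref{inversion} and \eqref{bounds}, for large $n$, $f_n^P(n\tau)\ne0$ for all these $\tau$.

Next, let $\tau_*$ be an endpoint of a non-empty $I_j$. Then, $h_*=h_j(\tau_*)$ is the largest of the numbers $h_l(\tau_*)$, $l\in\mathcal J\cup\{0\}$. Writing $\re A_{j,n}(t)$ as $(A_{j,n}(t)+\overline{A_{j,n}(\bar t)})/2$ extends \eqref{inversion} analytically to $\re t>0$. In a fixed complex neighbourhood of $\tau_*$, the integrals give
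\begin{equation*}
|f_n^P(n\tau)|\le Ce^{n(h_*+L|\tau-\tau_*|)}
\end{equation*}
for some constant $L\ge\max|z_l|$. By \eqref{cosine}, for large $n$ there is $\tau_n\in I_j$ with $|\tau_n-\tau_*|\le\delta$ and $|f_n^P(n\tau_n)|\ge e^{n(h_*-2L\delta)}$. Apply Jensen's formula to the discs of radii $2\delta$ and $4\delta$ about $\tau_n$. It shows that $f_n^P(n\tau)$ has at most $(7L\delta n+\log C)/\log2$ zeros with $|\tau-\tau_*|\le\delta$.

Together with Step 3, this shows that $f_n^P$ has at most $(\kappa+C'\delta)n+O(1)$ positive zeros, where $C'$ does not depend on $\delta$. Each factor $\dd/\dd t+b=e^{-bt}(\dd/\dd t)e^{bt}$ of $P_0(\dd/\dd t)$ lowers the number of zeros by at most one, by Rolle's theorem. Hence, $\limsup N_n/n\le\kappa+C'\delta$. Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{The threshold}
Let $k\ge2$. For $1\le j\le k/2$, write
\begin{equation*}
\frac{\zeta_j}{\mu}=(k+1)\rho^{1/(k+1)}\omega^j-k-\rho=\ell_je^{i\pi\beta_j},\quad \ell_j>0,\ 0<\beta_j<1,
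\end{equation*}
and let $\alpha_*=\min_j\beta_j$. These numbers depend only on $k$ and $\rho$. For $c_2>0$ and $\alpha_2<\beta<\alpha_1$, let
\begin{equation*}
\Lambda(\beta)=\sin\big(\pi(\alpha_1-\alpha_2)\big)\bigg(\Big(\frac{c_2}{\sin\pi(\alpha_1-\beta)}\Big)^{\alpha_1}\Big(\frac{\sin\pi(\beta-\alpha_2)}{c_1}\Big)^{\alpha_2}\bigg)^{1/(\alpha_1-\alpha_2)}.
\end{equation*}

\begin{theorem}\label{threshold}
Let $k\ge2$.

(i) If $\alpha_1\le\alpha_*$, then (C) holds.

(ii) If $\alpha_1>\alpha_*$, and either $c_2=0$ or $\alpha_2\ge\alpha_*$, then (C) fails.

(iii) If $c_2>0$ and $\alpha_2<\alpha_*<\alpha_1$, then (C) holds if and only if
\begin{equation*}
\mu\le\min_{j:\,\beta_j<\alpha_1}\frac{\Lambda(\beta_j)}{\ell_j}.
\end{equation*}

Moreover, $\alpha_*\ge\frac12+\frac1{k+1}$, with equality exactly for $\rho=1$. So, (C) holds for all $\lambda,\mu>0$ if and only if $\alpha_1\le\frac12+\frac1{k+1}$.
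\end{theorem}
\begin{proof}
A point of argument $\pi\beta$ and imaginary part $y>0$ lies in $K$ if and only if $\cot\pi\beta\le\xi_\pi(y)/y$. This ratio is the mean of $\cot\pi\alpha_1$ and $\cot\pi\alpha_2$ with weights proportional to $c_lr^{\alpha_l}\sin\pi\alpha_l$. It equals $\cot\pi\alpha_1$ if $c_2=0$. Otherwise, it decreases strictly from $\cot\pi\alpha_2$ to $\cot\pi\alpha_1$. This proves (i) and (ii).

In case (iii), every $\beta_j$ exceeds $\alpha_2$, and $\zeta_j\in K$ whenever $\beta_j\ge\alpha_1$. For $\alpha_2<\beta<\alpha_1$, the ray of argument $\pi\beta$ stays in $K$ up to the single point $\Lambda e^{i\pi\beta}=\phi(re^{i\pi})$ where it meets the boundary. Resolving this point along $e^{i\pi\alpha_1}$ and $e^{i\pi\alpha_2}$, we get
\begin{equation*}
c_1r^{\alpha_1}=\Lambda\frac{\sin\pi(\beta-\alpha_2)}{\sin\pi(\alpha_1-\alpha_2)},\qquad c_2r^{\alpha_2}=\Lambda\frac{\sin\pi(\alpha_1-\beta)}{\sin\pi(\alpha_1-\alpha_2)}.
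\end{equation*}
Eliminating $r$ gives $\Lambda=\Lambda(\beta)$. This proves (iii).

Finally, $\zeta_j=R(\omega^j-1)-(a-R)$ and $\arg(\omega^j-1)=\pi/2+\pi j/(k+1)$. Since $a-R\ge0$, with equality only for $\rho=1$, the bound on $\alpha_*$ follows. If $\alpha_1$ exceeds this bound, then (C) fails for all large $\lambda=\mu$, by (ii) or (iii).
\end{proof}

\begin{remark}
The density $f$ is completely monotone if and only if $k\alpha_1\le1$. Indeed, this inequality implies (C) and $d=0$. Conversely, if $N_n=0$ for all $n$, then (C) holds by Theorem \ref{oscillatory}, and $d=0$ by Theorem \ref{regular}.
\end{remark}

\begin{remark}
For the fractional Erlang queue with $k=2$ and $\rho=1$, we have $\alpha_*=5/6$. So, $f$ is completely monotone for $\alpha_1\le1/2$, and $N_n=1$ for all $n\ge1$ when $1/2<\alpha_1\le5/6$. For $\alpha_1>5/6$, $N_n/n\to(u_+-u_-)\sin\theta/\pi$, where $\theta=5\pi/(6\alpha_1)$ and $u_-<u_+$ are the roots of $1+\log u+u\cos\theta=0$.
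\end{remark}

\subsection{Mean queue length and zero state probability}
For $\rho\ge1$, the same threshold appears in the transient behaviour.

\begin{theorem}\label{mean}
Let $\lambda\ge\mu$. Then, $\mathcal M$ has a completely monotone derivative on $(0,\infty)$ if and only if (C) holds. If also $c_2=0$, then $p_0$ is completely monotone if and only if (C) holds.
\end{theorem}
\begin{proof}
Suppose that $\mathcal M'$ or $p_0$ is completely monotone. By \eqref{transforms}, $H/(1-H)$ extends analytically to $\mathbb S$. So, $F$ extends meromorphically to $\mathbb S$. This is incompatible with \eqref{sqrt}, and hence (C) holds.

Conversely, assume (C). By the proofs of Proposition \ref{general} and Theorem \ref{regular}, $g=-H'/H$ is a non-zero Stieltjes function. So, $H$ extends analytically to $\mathbb S$, where it satisfies \eqref{alg} with $s=\phi(z)$. It is never real on $\mathbb C_+$, since a real $\eta$ in \eqref{alg} forces a real $s$. As $y\to\infty$, $H(iy)\sim k\mu/(c_1(iy)^{\alpha_1})$. Hence, $\im H<0$ on $\mathbb C_+$, and so $\im(H/(1-H))<0$ there. By \eqref{transforms} and (F1), $z\tilde{\mathcal M}(z)$ is a Stieltjes function, and it vanishes at infinity. Thus, $\mathcal M$ is the integral from $0$ of a completely monotone function.

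Now let $c_2=0$, so that $zg(z)=-\alpha_1s\eta'(s)/\eta(s)$ at $s=z^{\alpha_1}$. Differentiating \eqref{alg} and eliminating $\lambda\eta^k$ gives $-\eta/\eta'=k((k+1)\mu/\eta-s-a)$. By \eqref{transforms}, this can be written as
\begin{equation*}
\frac{k+1}{z\tilde p_0(z)}=\frac{\alpha_1}{zg(z)}+k+\frac{k(\lambda-\mu)}{z^{\alpha_1}}.
\end{equation*}
The right side has non-positive imaginary part on $\mathbb C_+$. So, $\im(z\tilde p_0(z))\ge0$ there, and $\tilde p_0$ is Stieltjes by (F1). It vanishes at infinity, so $p_0$ is completely monotone.
\end{proof}

\subsection{Response time}
Let customers be served in order of arrival, and let $W_m$ be the time from the arrival to the departure of the $m$th customer of the time-changed queue.

\begin{theorem}\label{response}
Let $\lambda<\mu$. Then, $W_m$ converges in distribution to a law with Laplace transform $\psi(\phi(z))$, where
\begin{equation*}
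\psi(s)=\frac{(1-\rho)s}{(s-\lambda)(1+s/(k\mu))^k+\lambda}.
\end{equation*}
If (C) holds, then this law has properties (i)--(iii) of Proposition \ref{general}.
\end{theorem}
\begin{proof}
A transition of $\mathcal Q$ at time $u$ is seen in the time-changed queue at time $D(u-)$, which almost surely equals $D(u)$. Since $D$ has stationary increments and is independent of $\mathcal Q$, $W_m$ is distributed as $D$ evaluated at the $m$th response time of $\mathcal Q$. By the Pollaczek--Khinchine formula, the latter converges to the law with transform $\psi$. This proves the first assertion.

The function $1/\psi$ is a polynomial of degree $k$ whose zeros have negative real parts. We apply Proposition \ref{general} with $\sigma$ the counting measure of these zeros, taken with multiplicity. It remains to show that every zero $\zeta\in\mathbb C_+$ lies in $K$.

Write $1+\zeta/(k\mu)=\rho^{1/(k+1)}v$, where $v=re^{i\vartheta}$ and $0<\vartheta<\pi$. Then,
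\begin{equation}\label{roots}
kv+v^{-k}=\nu:=\frac{(k+1)a}{R}\ge k+1,\qquad \zeta=-a+R\,\frac{kv+\rho^{k/(k+1)}}{k+1}.
\end{equation}
The imaginary part of the first equation gives $r^{k+1}=\sin k\vartheta/(k\sin\vartheta)$. So, $r\le1$ and $\sin k\vartheta>0$. The real part then gives $\nu=kr\sin((k+1)\vartheta)/\sin k\vartheta$. For $\vartheta<\pi/k$ this is less than $k+1$, because $\sin x/x$ decreases on $(0,\pi]$ and is non-positive on $[\pi,2\pi]$. Hence, $\vartheta>2\pi/k$, and so $k\ge3$.

If $\vartheta\ge\pi/2$, then $|\nu-kv|\ge\nu\ge4$. Otherwise, $|\nu-kv|\ge\nu\sin\vartheta\ge2\nu\vartheta/\pi>4$. Therefore,
\begin{equation*}
r=|\nu-kv|^{-1/k}\le4^{-1/k}<\cos\frac{\pi}{k+1},
\end{equation*}
where we used $\cos x\ge4^{-x/\pi}$ on $[0,\pi/4]$, which follows from the concavity of $\log\cos x$. So, $v$ lies in the regular polygon with vertices $\omega^0,\dots,\omega^k$, and so does $\rho^{k/(k+1)}\in(0,1)$. By \eqref{roots}, $\zeta$ lies in the polygon with vertices $\zeta_0,\dots,\zeta_k$. The upper half of this polygon is the convex hull of the points $\zeta_j$, $1\le j\le k/2$, and two points of $(-\infty,0]$. By (C) and the convexity of $K$, it is contained in $K$.
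\end{proof}

\begin{remark}
Condition (C) is necessary and sufficient for each of the properties (i)--(iii) of the busy period. For unimodality alone, and for the shape of the response time, we have proved only that it is sufficient.
\end{remark}

\end{document}
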